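\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage{parskip,enumitem,xspace}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{mydef}[theorem]{Definition}

\newcommand{\algo}{\textsc{ProgOT}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tprog}{\mathscr{T}_{\mathrm{Prog}}^{(K)}}
\newcommand{\Ent}{\mathscr{E}}
\newcommand{\Step}{\mathscr{S}}
\newcommand{\Wn}{\mathcal{W}_n}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\KL}{KL}

\title{A Short Consistency Proof for\\ Progressive Entropic Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

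\begin{document}
\maketitle

\begin{abstract}
The progressive solver \algo of \citet{kassraie2024} estimates an optimal transport (OT) map from $n$ samples in $\R^d$ by solving $K+1$ entropic problems in sequence. Its consistency theorem asserts a squared $L^2$ risk of order $n^{-1/d}$, up to factors polynomial in $K$ and $\log n$. We give a short proof of this rate, with one correction to the statement. A correction is unavoidable: with the printed regularization $\eps_k\asymp n^{-1/(2d)}$ the theorem is false, already for the uniform distribution on a cube. We prove a deterministic error bound that holds for every schedule. It gives the rate $n^{-1/d}$, in every dimension and with one assumption fewer, as soon as the \emph{last} parameter satisfies $\eps_K\lesssim n^{-1/d}$. For the printed schedule it gives $n^{-1/(2d)}$, which we show is sharp up to logarithms for $d\geq4$. The proof consists of two elementary lemmas, and its only statistical input is the convergence rate of empirical measures.
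\end{abstract}

\section{Introduction}\label{sec:intro}

Aligning two datasets often amounts to estimating the OT map $T_0$ between distributions $\mu$ and $\nu$ on $\R^d$ from $n$ samples of each. Entropic OT (EOT) makes this tractable \citep{cuturi2013} and provides an estimator defined outside the sample, the \emph{entropic map} \citep{pooladian2021}. The \algo solver of \citet{kassraie2024} uses this estimator repeatedly. At step $k$ it fits an entropic map with regularization $\eps_k$, then moves the source points a fraction $\alpha_k$ of the way to their images. The main theorem of that work, its Theorem~3, concerns the schedule
\begin{equation}\label{eq:printed}
\eps_k\asymp n^{-1/(2d)},\qquad \alpha_k\asymp n^{-1/d},\qquad k=0,\dots,K,
\end{equation}
and states that, under assumptions \textbf{(A1)}--\textbf{(A3)} below, the resulting map satisfies
\begin{equation}\label{eq:claim}
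\E\|\Tprog-T_0\|^2_{L^2(\mu)}\leq \mathrm{Poly}(\log n,K)\,n^{-1/d}.
\end{equation}

The published argument, written for $d\geq4$, follows the iterates along the Wasserstein geodesic. It propagates the assumptions along that curve and runs two recursions, using the stability estimates of \citet{divol2024} and the one- and two-sample theorems of \citet{pooladian2021}. The latter rest in turn on Laplace's method, a second-order expansion of the entropic cost, and empirical process bounds. The one-sample theorem also contains a Fisher information term, which is omitted when these results are quoted and which \textbf{(A1)}--\textbf{(A3)} do not control. We show that this gap cannot be filled: \emph{the bound \eqref{eq:claim} is false for the schedule \eqref{eq:printed}}. We therefore prove \eqref{eq:claim} with the single parameter $\eps_K$ changed, and determine the true rate when nothing is changed.

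The closest work to ours is that of \citet{kato2026}. For one entropic map ($K=0$) they bound the squared $L^2(\mu)$ error by a multiple of $W_2^2(\hat\mu,\mu)+W_2^2(\hat\nu,\nu)+\eps$, assuming a strongly convex and smooth potential and a doubling measure $\mu$ with convex support. They first control the error on the sample, by block approximation and a recursion, and then pass to $L^2(\mu)$ by comparing the tails of the conditional laws of the entropic plan. Our proof has the same two stages, with a more elementary argument for each, at the price of a logarithm that \eqref{eq:claim} allows. Their theorem does not cover the present setting: here the support of $\mu$ need not be convex, the moving points may leave it, and the last entropic map is composed with $K$ other maps.

\textbf{Our contribution: consistency from monotonicity.}
We analyze only the last EOT problem, and treat all earlier steps as one small displacement. To leave the sample, we use only that the last entropic map is monotone and takes values in the domain. We show that
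\begin{itemize}[leftmargin=.5cm,itemsep=.05cm,topsep=0cm]
\item \eqref{eq:claim} holds for all $d\geq1$ when $\alpha_k\lesssim n^{-1/d}$ and $\eps_K\lesssim n^{-1/d}$, for arbitrary $\eps_0,\dots,\eps_{K-1}$ and without the smoothness assumption \textbf{(A2)} (Theorem~\ref{thm:main});
\item under \eqref{eq:printed} and for $d\geq4$, \eqref{eq:claim} holds with the population entropic map in place of $T_0$ (Proposition~\ref{prop:sampling});
\item under \eqref{eq:printed} and for $d\geq4$, the worst-case rate for estimating $T_0$ is $n^{-1/(2d)}$, up to logarithms (Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}).
\end{itemize}
The proof of the theorem does not use the two propositions, which explain why the correction is needed.

\section{Background}\label{sec:background}

\textbf{Optimal transport.}
Throughout, $\Omega\subset\R^d$ is convex and compact, with diameter $R$. After a translation, $0\in\Omega$. For probability measures $\mu,\nu$ with set of couplings $\Gamma(\mu,\nu)$, let
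\[
W_2^2(\mu,\nu)\coloneqq\min_{\pi\in\Gamma(\mu,\nu)}\iint\|x-y\|^2\dd\pi(x,y).
\]
If $\mu$ has a density, the minimizer is induced by the gradient $T_0=\nabla\varphi_0$ of a convex function, with $(T_0)_\#\mu=\nu$ \citep{brenier1991}. A map $T$ is \emph{monotone} if $\langle T(x)-T(z),x-z\rangle\geq0$ for all $x,z$.

\textbf{Entropic OT.}
For any probability measures $\mu,\nu$ on $\Omega$ and any $\eps>0$, the \emph{entropic plan} is the unique minimizer of
\begin{equation}\label{eq:eot}
\iint\tfrac12\|x-y\|^2\dd\pi(x,y)+\eps\KL(\pi\,\|\,\mu\otimes\nu),\qquad\pi\in\Gamma(\mu,\nu).
\end{equation}
Its density with respect to $\mu\otimes\nu$ is $\gamma(x,y)=\exp\bigl((\langle x,y\rangle-\varphi(x)-\psi(y))/\eps\bigr)$, where
\begin{equation}\label{eq:system}
\int\gamma(x,\cdot)\dd\nu=1=\int\gamma(\cdot,y)\dd\mu\qquad\text{for all }x,y\in\R^d.
\end{equation}
These equations determine $(\varphi,\psi)$ up to a shift $(\varphi+c,\psi-c)$ \citep{csiszar1975,nutz2021}. The \emph{entropic map} is the conditional mean
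\[
T_\eps(x)\coloneqq\int y\,\gamma(x,y)\dd\nu(y).
\]
Differentiating the first equation in \eqref{eq:system} shows that $T_\eps=\nabla\varphi$, and that the Jacobian $DT_\eps(x)$ is $\eps^{-1}$ times the covariance matrix of the probability measure $\gamma(x,\cdot)\nu$. Hence \emph{an entropic map takes values in $\Omega$, is monotone, and is $R^2/\eps$-Lipschitz}.

\section{Consistency of Progressive Estimation}\label{sec:method}

Let $\hat\mu$ and $\hat\nu$ be the empirical measures of $n\geq2$ i.i.d.\ samples from $\mu$ and from $\nu$.

\subsection{Method}

\begin{mydef}[\algo; \citealp{kassraie2024}]\label{def:progot}
Fix $K\geq0$, steps $\alpha_k\in[0,1]$ and regularizations $\eps_k>0$, and put $\hat\mu^{(0)}\coloneqq\hat\mu$. Let $\Ent^{(k)}$ be the entropic map from $\hat\mu^{(k)}$ to $\hat\nu$ with parameter $\eps_k$, and set
\[
\Step^{(k)}\coloneqq(1-\alpha_k)\Id+\alpha_k\Ent^{(k)},\qquad\hat\mu^{(k+1)}\coloneqq\Step^{(k)}_\#\hat\mu^{(k)}.
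\]
The estimator is $\Tprog\coloneqq\Ent^{(K)}\circ\Phi$, where $\Phi\coloneqq\Step^{(K-1)}\circ\dots\circ\Step^{(0)}$, and $\Phi=\Id$ if $K=0$.
\end{mydef}

Each $\Step^{(k)}$ maps the convex set $\Omega$ into itself and moves its points by at most $R\alpha_k$. With $t\coloneqq\sum_{k<K}\alpha_k$, it follows that
\begin{equation}\label{eq:Phi}
\Phi(\Omega)\subseteq\Omega,\qquad\sup_{x\in\Omega}\|\Phi(x)-x\|\leq Rt,\qquad W_2(\hat\mu^{(K)},\mu)\leq W_2(\hat\mu,\mu)+Rt.
\end{equation}
This is all we need to know about the first $K$ steps.

\subsection{Theoretical Guarantees}\label{sec:guarantees}

The assumptions of \citet{kassraie2024} are the following.
\begin{description}
\item[(A1)] $\mu$ and $\nu$ are supported in the convex compact set $\Omega$, and have densities satisfying $\mu(\cdot)\leq\mu_{\max}$ and $0<\nu_{\min}\leq\nu(\cdot)\leq\nu_{\max}$ on $\Omega$.
\item[(A2)] $T_0^{-1}$ is of class $C^3$.
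\item[(A3)] $T_0=\nabla\varphi_0$ satisfies $\lambda I\preceq DT_0\preceq\Lambda I$ on $\Omega$, for some $\lambda,\Lambda>0$.
\end{description}
Constants hidden in $\lesssim$ and $\asymp$ may depend on $d$, on $R$, on the constants in \textbf{(A1)} and \textbf{(A3)}, and on those in any assumed schedule. They never depend on $n$ or $K$. We write $\Wn\coloneqq W_2(\hat\mu,\mu)+W_2(\hat\nu,\nu)$.

\begin{theorem}[Consistency for every schedule]\label{thm:main}
Let $d\geq1$ and assume \textbf{(A1)} and \textbf{(A3)}. For every schedule and every realization of the samples,
\begin{equation}\label{eq:main}
\|\Tprog-T_0\|^2_{L^2(\mu)}\lesssim\Wn^2+\Bigl(\sum_{k<K}\alpha_k\Bigr)^2+\eps_K\log n.
\end{equation}
In particular, if $\alpha_k\lesssim n^{-1/d}$ for all $k<K$, then
\begin{equation}\label{eq:rates}
\E\|\Tprog-T_0\|^2_{L^2(\mu)}\lesssim(K^2+\log n)\cdot
\begin{cases}
n^{-1/d}&\text{if }\eps_K\lesssim n^{-1/d},\\
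n^{-1/(2d)}&\text{if }\eps_K\asymp n^{-1/(2d)}.
\end{cases}
\end{equation}
\end{theorem}

The first case of \eqref{eq:rates} is the conclusion \eqref{eq:claim}, with an explicit polynomial. For $d\geq4$, the smaller choice $\eps_K\lesssim n^{-2/d}$ improves it to $(K^2+\log n)\,n^{-2/d}$, which extends the rate of \citet{kato2026} to \algo up to a logarithm. The complete proof is in Appendix~\ref{app:main}.

\begin{proof}[Proof sketch]
On $n$ points the entropy term in \eqref{eq:eot} is at most $\eps\log n$. The last plan is therefore nearly optimal for the unregularized cost, and by \textbf{(A3)} the map $\Ent^{(K)}$ is close to $T_0$ on the points where it was fitted (Lemma~\ref{lem:sample}). The error $\|\Ent^{(K)}(x)-T_0(x)\|$ may vary rapidly with $x$. By monotonicity, however, it is controlled by a $2$-Lipschitz function of the \emph{midpoint} $\frac12(\Ent^{(K)}(x)+T_0(x))$. Changing the measure in the $L^2$ norm of a Lipschitz function costs only a $W_2$ distance, and this carries the bound from the sample to $\mu$ (Lemma~\ref{lem:transfer}).
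\end{proof}

The next two results describe what happens under the printed schedule. Here $T_{\eps_K}$ is the entropic map between the population measures $\mu$ and $\nu$.

\begin{proposition}[Sampling error under the printed schedule]\label{prop:sampling}
Let $d\geq4$, and let $\mu,\nu$ be any probability measures on $\Omega$. Under \eqref{eq:printed},
\[
\E\|\Tprog-T_{\eps_K}\|^2_{L^2(\mu)}\lesssim(K^2+\log n)\,n^{-1/d}.
\]
\end{proposition}

Thus, for $d\geq4$, the printed theorem holds for a pair $(\mu,\nu)$ exactly when its squared bias $\|T_{\eps_K}-T_0\|^2_{L^2(\mu)}$ is $O(\eps_K^2)$ up to logarithms. The assumptions do not ensure this.

\begin{proposition}[Counterexamples to the printed statement]\label{prop:lower}
Let $d\geq4$ and $\Omega=[0,1]^d$, fix any $K\geq0$, and use the schedule \eqref{eq:printed}. In both examples below $\mu=\nu$, so $T_0=\Id$ and \textbf{(A1)}--\textbf{(A3)} hold.
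\begin{enumerate}[label=(\roman*),itemsep=.05cm,topsep=0cm]
\item If $\mu$ is uniform, then $\E\|\Tprog-T_0\|^2_{L^2(\mu)}\gtrsim n^{-3/(4d)}$ for all large $n$.
\item There is a fixed density $\mu$, bounded above and away from zero on $\Omega$, for which $\E\|\Tprog-T_0\|^2_{L^2(\mu)}\gtrsim n^{-1/(2d)}/\log^2n$ for all large $n$.
\end{enumerate}
\end{proposition}

Part (i) refutes \eqref{eq:claim} under \eqref{eq:printed}. The cause is a boundary layer: points within a distance of order $\sqrt\eps$ from a face are pushed inward by an amount of the same order, which contributes $\eps^{3/2}$ to the squared bias. Part (ii) reproduces this effect at many interior jumps, and shows that the second exponent in \eqref{eq:rates} is optimal.

\textbf{The gap in the published argument.}
Lemmas~8 and~9 of \citet{kassraie2024} restate the bounds of \citet{pooladian2021} with a bias term $\eps^2$. Theorem~4 of the latter paper has the additional term $\eps^2I_0(\mu,\nu)$, where $I_0$ is the Fisher information integrated along the geodesic. Remark~3 there (version of May 2022) deduces $I_0<\infty$ from \citet{chizat2020}. But Proposition~1 of \citet{chizat2020} bounds $I_0$ only in terms of the Fisher information of $\mu$ as a density on all of $\R^d$, which is infinite when that density jumps at the boundary of its support.

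\section*{Conclusion}

The consistency of \algo follows from the near-optimality of its last plan and the monotonicity of its last map. The announced rate $n^{-1/d}$ holds when $\eps_K\lesssim n^{-1/d}$, and must be replaced by $n^{-1/(2d)}$ for the printed schedule. Like the original statement, our bound is informative only when the total step length $\sum_{k<K}\alpha_k$ is small. It does not explain the gains that \citet{kassraie2024} observe with long steps.

\appendix
\section{Proofs}\label{app:proofs}

\paragraph{Preliminaries.}
Since $\Omega$ is convex, \textbf{(A3)} gives, for all $x,z\in\Omega$,
\begin{equation}\label{eq:bilip}
\langle T_0(x)-T_0(z),x-z\rangle\geq\lambda\|x-z\|^2,\qquad\lambda\|x-z\|\leq\|T_0(x)-T_0(z)\|\leq\Lambda\|x-z\|.
\end{equation}
The compact set $T_0(\Omega)$ has full $\nu$-measure, so by \textbf{(A1)} it contains $\Omega$.

For any probability measure $\rho$ on $\Omega$, with empirical measure $\hat\rho$ on $n$ i.i.d.\ points, \citet[Theorem~1]{fournier2015} bound $\E W_2^2(\hat\rho,\rho)$ by a constant times $n^{-1/2}$ if $d<4$, $n^{-1/2}\log n$ if $d=4$, and $n^{-2/d}$ if $d>4$. Hence
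\begin{equation}\label{eq:empirical}
\E\Wn^2\lesssim n^{-1/d}\quad(d\geq2),\qquad\E\Wn^2\lesssim n^{-2/d}\log n\quad(d\geq4).
\end{equation}
Under \textbf{(A1)} and \textbf{(A3)}, the first bound also holds for $d=1$. Indeed, let $F,\hat F$ be the distribution functions of $\nu,\hat\nu$. Their quantile functions differ by at most $\|\hat F-F\|_\infty/\nu_{\min}$, and $\mathbb P(\|\hat F-F\|_\infty>s)\leq2e^{-2ns^2}$ \citep{massart1990}, so $\E W_2^2(\hat\nu,\nu)\lesssim1/n$. The same bound applies to $(T_0)_\#\hat\mu$, which is an empirical measure of $\nu$, and $W_2(\hat\mu,\mu)\leq\lambda^{-1}W_2((T_0)_\#\hat\mu,\nu)$ by \eqref{eq:bilip}.

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

We assume \textbf{(A1)} and \textbf{(A3)} in this subsection. The first lemma combines the Bregman divergence argument of \citet{manole2024} and \citet{balakrishnan2025} with the entropy bound used by \citet{altschuler2017}. The Bregman argument is applied to entropic plans by \citet{carlier2023} and \citet{kato2026}.

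\begin{lemma}[Error on the sample]\label{lem:sample}
Let $\sigma$ be a finitely supported probability measure on $\Omega$, and let $T$ be the entropic map from $\sigma$ to $\hat\nu$ with parameter $\eps$. Then
\[
\|T-T_0\|^2_{L^2(\sigma)}\lesssim W_2^2((T_0)_\#\sigma,\hat\nu)+\eps\log n.
\]
\end{lemma}

\begin{proof}
For $x,y\in\Omega$, let $z=T_0^{-1}(y)\in\Omega$ and $B(x,y)\coloneqq\varphi_0(x)-\varphi_0(z)-\langle y,x-z\rangle$. By Taylor's formula, \textbf{(A3)} and \eqref{eq:bilip},
\[
B(x,y)\asymp\|x-z\|^2\asymp\|T_0(x)-y\|^2.
\]
The difference $B(x,y)-\frac12\|x-y\|^2$ is a function of $x$ plus a function of $y$. The entropic plan $\pi$ therefore also minimizes $\int B\dd\pi'+\eps\KL(\pi'\,\|\,\sigma\otimes\hat\nu)$ over $\pi'\in\Gamma(\sigma,\hat\nu)$. Each atom of $\hat\nu$ has mass at least $1/n$, so every such $\pi'$ has density at most $n$ with respect to $\sigma\otimes\hat\nu$, and its KL divergence lies in $[0,\log n]$. Starting with Jensen's inequality, we obtain
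\begin{align*}
\|T-T_0\|^2_{L^2(\sigma)}\leq\iint\|y-T_0(x)\|^2\dd\pi\lesssim\int B\dd\pi
&\leq\min_{\pi'\in\Gamma(\sigma,\hat\nu)}\int B\dd\pi'+\eps\log n\\
&\lesssim W_2^2((T_0)_\#\sigma,\hat\nu)+\eps\log n.\qedhere
\end{align*}
\end{proof}

The second lemma involves neither entropy nor samples. It adapts the device of \citet{minty1962}, who parametrizes the graph of a monotone map $T$ by $x+T(x)$; see \citet{alberti1999}, and \citet{mccann2012} and \citet{carlier2023} for earlier uses in OT.

\begin{lemma}[Change of measure for monotone maps]\label{lem:transfer}
Let $T,\Phi:\Omega\to\Omega$ be continuous, with $T$ monotone and $\|\Phi(x)-x\|\leq Rt$ for all $x\in\Omega$. For every probability measure $\sigma$ on $\Omega$,
\[
\|T\circ\Phi-T_0\|_{L^2(\mu)}\lesssim\|T-T_0\|_{L^2(\sigma)}+W_2((T_0)_\#\sigma,\nu)+t.
\]
\end{lemma}

\begin{proof}
The left side is at most $R$, and the case $t=0$ follows by letting $t\downarrow0$, so we may assume $0<t\leq1$. Let $M\coloneqq\frac12(T+T_0)$. Monotonicity and \eqref{eq:bilip} give $\langle M(x)-M(z),x-z\rangle\geq\frac\lambda2\|x-z\|^2$, whence
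\begin{equation}\label{eq:expand}
\|x-z\|\leq\tfrac2\lambda\|M(x)-M(z)\|\qquad(x,z\in\Omega).
\end{equation}
The function
\[
G(y)\coloneqq\min_{z\in\Omega}\bigl\{\|y-T_0(z)\|+\|y-M(z)\|\bigr\}
\]
is $2$-Lipschitz on $\R^d$, and
\begin{equation}\label{eq:sandwich}
G(T_0(x))\leq\|T(x)-T_0(x)\|\lesssim G(M(x))\qquad(x\in\Omega).
\end{equation}
For the first inequality, take $z=x$. For the second, \eqref{eq:bilip} and \eqref{eq:expand} give, for every $z\in\Omega$,
\[
\tfrac12\|T(x)-T_0(x)\|=\|M(x)-T_0(x)\|\leq\|M(x)-T_0(z)\|+\tfrac{2\Lambda}\lambda\|M(x)-M(z)\|.
\]

Now draw $X\sim\mu$ and $U\sim\nu$ independently, and consider the perturbed midpoint
\[
V\coloneqq(1-t)\,\frac{T(\Phi(X))+T_0(X)}2+t\,U.
\]
Almost surely, $V\in\Omega$ by convexity, and $\|V-M(\Phi(X))\|\leq Ct$ with $C=R(1+\Lambda/2)$. Given $X$, the density of $V$ is at most $\nu_{\max}t^{-d}$. Its unconditional density at $v$ is therefore at most
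\[
\nu_{\max}\,t^{-d}\,\mu\bigl(\{x\in\Omega:\|v-M(\Phi(x))\|\leq Ct\}\bigr).
\]
By \eqref{eq:expand}, the set in braces has diameter at most $(4C/\lambda+2R)t$, so its $\mu$-measure is $\lesssim t^d$. The density of $V$ is thus $\lesssim1$ and vanishes outside $\Omega$. As $\nu(\cdot)\geq\nu_{\min}$ on $\Omega$, we get $\E\,G(V)^2\lesssim\|G\|^2_{L^2(\nu)}$.

Since $\|T_0(\Phi(X))-T_0(X)\|\leq\Lambda Rt$, the second inequality in \eqref{eq:sandwich}, applied at $\Phi(X)$, gives
\[
\|T(\Phi(X))-T_0(X)\|\lesssim G(M(\Phi(X)))+t\lesssim G(V)+t.
\]
Hence $\|T\circ\Phi-T_0\|_{L^2(\mu)}\lesssim\|G\|_{L^2(\nu)}+t$. Finally, couple $\nu$ and $(T_0)_\#\sigma$ optimally, and use the Lipschitz bound on $G$ and the first inequality in \eqref{eq:sandwich}:
\[
\|G\|_{L^2(\nu)}\leq\|G\circ T_0\|_{L^2(\sigma)}+2W_2((T_0)_\#\sigma,\nu)\leq\|T-T_0\|_{L^2(\sigma)}+2W_2((T_0)_\#\sigma,\nu).\qedhere
\]
\end{proof}

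\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $T=\Ent^{(K)}$ and $\sigma=\hat\mu^{(K)}$, with $\Phi$ and $t$ as in \eqref{eq:Phi}. Since $T_0$ is $\Lambda$-Lipschitz,
\[
W_2((T_0)_\#\sigma,\nu)\leq\Lambda W_2(\sigma,\mu)\lesssim\Wn+t,
\]
and by the triangle inequality $W_2((T_0)_\#\sigma,\hat\nu)\lesssim\Wn+t$ as well. Inserting Lemma~\ref{lem:sample} into Lemma~\ref{lem:transfer} gives \eqref{eq:main}. Taking expectations, with $\E\Wn^2\lesssim n^{-1/d}$ and $t\lesssim Kn^{-1/d}$, gives \eqref{eq:rates}.
\end{proof}

\subsection{Proofs for the printed schedule}\label{app:printed}

We begin with a stability estimate. For $\mu'=\mu$ it is due to \citet[Corollary~3.3]{divol2024}, and \citet[Proposition~4]{kassraie2024} consider variations of the source. We give a direct proof for both marginals at once, using the symmetrized relative entropy as in \citet{divol2024}; see also \citet{eckstein2022}.

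\begin{lemma}[Stability in both marginals]\label{lem:stability}
Let $\mu,\nu,\mu',\nu'$ be probability measures on $\Omega$. Let $T$ and $T'$ be the entropic maps from $\mu$ to $\nu$ and from $\mu'$ to $\nu'$, with the same parameter $\eps$. Then
\[
\|T-T'\|_{L^2(\mu)}\leq(1+2R^2/\eps)\,w,\qquad w\coloneqq W_2(\mu,\mu')+W_2(\nu,\nu').
\]
\end{lemma}

\begin{proof}
Let $(X,X')$ and $(Y,Y')$ be independent pairs, optimally coupled for $W_2(\mu,\mu')$ and $W_2(\nu,\nu')$. With $\gamma,\gamma'$ the densities of the two entropic plans, put
\[
p=\gamma(X,Y),\qquad q=\gamma'(X',Y'),\qquad\xi=\langle X,Y\rangle-\langle X',Y'\rangle,\qquad H^2=\E\frac{(p-q)^2}{p+q}.
\]
By \eqref{eq:system}, both $p$ and $q$ have conditional mean $1$ given either pair. This has two consequences. First, $|\xi|\leq R(\|X-X'\|+\|Y-Y'\|)$ and Minkowski's inequality give $\E[(p+q)\xi^2]\leq2R^2w^2$. Second, $p-q$ is orthogonal to every bounded function of a single pair, and $\eps\log(p/q)-\xi$ is a sum of two such functions. The elementary inequality $2(p-q)^2/(p+q)\leq(p-q)\log(p/q)$ and Cauchy--Schwarz now yield
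\[
2\eps H^2\leq\eps\,\E[(p-q)\log(p/q)]=\E[(p-q)\xi]\leq\sqrt2\,RwH,
\]
so $\sqrt2H\leq Rw/\eps$. Next,
\[
T(X)-T'(X)=\E[(p-q)Y\mid X,X']+\E[q(Y-Y')\mid X,X']+\bigl(T'(X')-T'(X)\bigr).
\]
The $L^2$ norms of the three terms are at most $\sqrt2RH$ by conditional Cauchy--Schwarz, $w$ by Jensen's inequality, and $R^2w/\eps$ by the Lipschitz bound on $T'$. Adding them proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sampling}]
By \eqref{eq:Phi} and the Lipschitz bound, $\|\Tprog-\Ent^{(K)}\|_{L^2(\mu)}\leq R^3t/\eps_K$. Together with Lemma~\ref{lem:stability} for $(\mu',\nu')=(\hat\mu^{(K)},\hat\nu)$, this gives
\[
\|\Tprog-T_{\eps_K}\|_{L^2(\mu)}\lesssim(1+\eps_K^{-1})(\Wn+t).
\]
Square, take expectations, and use \eqref{eq:empirical}, $\eps_K^{-2}\asymp n^{1/d}$ and $t\lesssim Kn^{-1/d}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Write $\eps=\eps_K$ and $h=\sqrt\eps$, and take $n$ large enough that $h\leq1/2$. In both examples $\mu=\nu=\rho^{\otimes d}$ for a density $\rho$ on $[0,1]$. Let $\gamma,\varphi,\psi$ refer to the one-dimensional EOT problem from $\rho$ to itself. Its entropic map $\tau=\varphi'$ is nondecreasing, with values in $[0,1]$. The product $\prod_i\gamma(x_i,y_i)$ solves \eqref{eq:system} for $(\mu,\nu)$, so $T_\eps$ applies $\tau$ to each coordinate. By the triangle inequality and Proposition~\ref{prop:sampling},
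\[
\E\|\Tprog-T_0\|^2_{L^2(\mu)}\geq\frac d2\,b(\eps)-C(K^2+\log n)\,n^{-1/d},\qquad b(\eps)\coloneqq\int_0^1(\tau(x)-x)^2\rho(x)\dd x.
\]
It therefore suffices to show $b(\eps)\gtrsim\eps^{3/2}$ for (i) and $b(\eps)\gtrsim\eps/\log^2(1/\eps)$ for (ii).

\emph{(i) The uniform density.}
If $\tau(h)\geq2h$, then $\tau(x)-x\geq2h-x$ on $[h,2h]$, and $b(\eps)\geq h^3/3$. Otherwise $\varphi(x)-\varphi(0)\leq2\eps$ for $x\in[0,h]$, so that
\[
\gamma(x,y)=\gamma(0,y)\,e^{(xy-\varphi(x)+\varphi(0))/\eps}\geq e^{-2}\gamma(0,y)\qquad(x\in[0,h],\ y\in[0,1]).
\]
Integrating over $x\in[0,h]$ and using \eqref{eq:system} gives $\gamma(0,y)\leq e^2/h$. A probability density on $[0,\infty)$ that is bounded by $e^2/h$ has mean at least $\eta\coloneqq h/(2e^2)$, so $\tau(0)\geq\eta$. Then $\tau(x)-x\geq\eta-x$ on $[0,\eta]$, and $b(\eps)\geq\eta^3/3$. In either case $b(\eps)\geq\eps^{3/2}/(24e^6)$.

\emph{(ii) A density with many jumps.}
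For each $m\geq1$, take $N_m\coloneqq\lfloor2^m/(4m^2)\rfloor$ open intervals of length $2^{1-m}$. Their total length is at most $\sum_m1/(2m^2)<1$, so all of them can be placed disjointly in $[0,1]$. Let $\rho=2a$ on the right half of each interval and $\rho=a$ on the rest of $[0,1]$, where $a\in[1/2,1]$ is the normalizing constant.

The two marginals agree, so uniqueness in \eqref{eq:system} shows that $\psi-\varphi$ is constant. For a point $x_0$, set
\[
u(s)\coloneqq\frac{\tau(x_0+hs)-x_0}h,\qquad\theta(s)\coloneqq\int_0^su,\qquad r(s)\coloneqq\frac{\rho(x_0+hs)}a.
\]
As a function of $s$, $\gamma(x_0,x_0+hs)$ is proportional to $e^{-\theta(s)}$. The definition of $\tau(x_0)$ thus reads
\begin{equation}\label{eq:fixed}
u(0)\int_\R e^{-\theta(s)}r(s)\dd s=\int_\R s\,e^{-\theta(s)}r(s)\dd s.
\end{equation}

We claim that there is a universal integer $\ell\geq1$ with the following property. If a continuous nondecreasing $u$ and a compactly supported $r:\R\to[0,2]$ satisfy \eqref{eq:fixed}, with $r=1$ on $(-\ell,0)$ and $r=2$ on $(0,\ell)$, then
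\begin{equation}\label{eq:jump}
\int_{-\ell}^{\ell}(u(s)-s)^2\dd s\geq1/\ell.
\end{equation}
If not, choose a violating pair $(u_\ell,r_\ell)$ for every $\ell$. Then $u_\ell\to\Id$ locally in $L^2$, and hence pointwise by monotonicity. Also $\theta_\ell(s)\to s^2/2$, and $r_\ell\to1+\mathbf 1_{(0,\infty)}$ almost everywhere. For large $\ell$ we have $u_\ell(2)\in[1,3]$ and $u_\ell(-2)\in[-3,-1]$, which gives $\theta_\ell(s)\geq|s|-8$ for all $s$. Dominated convergence in \eqref{eq:fixed} then yields $0=\int_0^\infty se^{-s^2/2}\dd s$, a contradiction.

For small $\eps$, choose $m$ with $\ell h\leq2^{-m}<2\ell h$. The claim applies when $x_0$ is the center of any of the $N_m$ intervals of length $2^{1-m}$. Since $\tau(x_0+hs)-(x_0+hs)=h(u(s)-s)$, \eqref{eq:jump} shows that each of these intervals contributes at least $ah^3/\ell$ to $b(\eps)$. Finally $N_m\gtrsim1/(h\log^2(1/h))$, so $b(\eps)\gtrsim\eps/\log^2(1/\eps)$.
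\end{proof}

\end{document}
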